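# The Optimal Rate of Anti-learning in the I.I.D. Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far below random guessing a kernel machine can fall when it is trained on $n$ i.i.d. examples in $\mathbb R^d$. For the linear kernel, Kowalczyk's anti-learning theorem bounds the area under the ROC curve (AROC) and the accuracy by quantities of order $n/d$ at best. We give linearly separable data satisfying the hypothesis of that theorem on which, for $n\le cd/\ln d$, the hard margin SVM has expected AROC $O(1/(n^2d))$ and its homogeneous part has expected accuracy $O(1/(nd))$. Both rates are optimal among all distributions and all kernel machines.

We also show that one distribution can attain these rates along a whole learning curve at the price of a factor $\ln d$, and that this price is necessary. Finally, we find the optimal rates for the centroid, and show that reversing the SVM on the evidence of cross-validation is reliable for nearly linear sample sizes.

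## 1 Introduction

A classifier *anti-learns* if it fits its training set but does systematically worse than chance on new cases. Kowalczyk [1] proved that this happens under i.i.d. sampling. His data are divided into *modes*, and among instances of different modes, those with opposite labels are more similar than those with equal labels. Every homogeneous kernel machine then errs on every mode that is absent from training. The resulting bounds concede all the modes present in training, so they deteriorate as the sample grows.

We show that the seen modes can be misclassified too, so that anti-learning can become stronger with more data. This leads to the optimal rates for the linear kernel in $\mathbb R^d$.

| | Best bound available from [1] | SVM on our data, $n\le cd/\ln d$ | Any machine, any data |
|---|---|---|---|
| AROC | $O(n/d)$ | $O(1/(n^2d))$ | $\ge 2/(n^2d)$ |
| Accuracy | $O(n/d)$ | $O(1/(nd))$ | $\ge 1/(4nd)$ |

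Our bounds are in expectation. As in [1], accuracy is measured after a shift of the bias. We also bound it without a shift.

Section 2 describes the data, a graded version of the game in [1]. Section 3 states and proves the main theorems and their corollaries. Section 4 treats the centroid.

**Links to related research.** The closest result is Theorem 1 of [1], which builds on the study of class symmetric data by Kowalczyk and Chapelle [2]. We know of no later improvement of its rates. Roadknight et al. [3] report anti-learning in clinical data. Bleakley and Ramdas [4] show that the nearest neighbour rule can fall below chance with one example per class, and construct rules that do not. Loog, Viering and Mey [5] give distributions on which the risk of empirical risk minimisation increases with the sample size. Generalisation bounds for the SVM [6,7] concern the opposite regime of small error.

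We borrow two ideas. The passage from Turán's theorem to inequalities for i.i.d. vectors goes back to Katona [8]. Our use of noise is suggested by support vector proliferation [9,10], the fact that high dimensional random examples tend all to be support vectors.

## 2 Anti-learnable Signature of a Graded 0-Sum Game

There are $d$ players. As in the Win-Loss game of [1], player $m$ is associated with the 0-sum vector $v_m:=e_m-\frac1d(1,\dots,1)$. We grade the magnitudes of the outcomes and add a little measurement noise.

There are *levels* $j=0,\dots,L$. Put
$$F_j:=2^{j-L},\qquad p_0:=F_0,\qquad p_j:=F_j/2\quad(j\ge1),\qquad \mu_j:=d^{5j},$$
so that $F_j=p_0+\dots+p_j$. A *block* is a pair $(y,j)$ of a label $y=\pm1$ and a level. Each block receives its own set of $D_j$ players, called its *modes*, and its own noise subspace of dimension $q_j$ with a fixed orthonormal basis. The noise subspaces are orthogonal to each other and to $v_m$ for every mode $m$. There is room for this in $\mathbb R^d$ if $\sum_jD_j\le d/4$ and $\sum_jq_j\le d/4$.

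To draw an instance, choose $y$ uniformly and, independently, level $j$ with probability $p_j$. Then choose independently a uniform mode $m$ of the block $(y,j)$ and a uniform $g\in\{\pm q_j^{-1/2}\}^{q_j}$ in its noise subspace. The measurement is
$$x:=y\mu_ju,\qquad u:=v_m+g/d .$$
For any two instances,
$$u\cdot u'=\mathbf 1[m=m']-\frac1d+\frac{g\cdot g'}{d^2},\tag{1}$$
where $g\cdot g'=0$ if their blocks differ. In particular $\|u\|\le1$, and $u\cdot u'\le-1/(2d)$ for different modes. The whole distribution is linearly separable, since the sum $w_*$ of $v_m$ over all modes satisfies $y\,w_*\cdot x\ge1/2$.

We take $q_j:=\lceil dp_j/8+d^{3/4}\rceil$ and use two choices of the other parameters.

- The *game tuned to $n$*, for $2\le n\le d$, has $L:=\lceil\log_2n\rceil$ and $D_j:=\lceil 2^{-j}d/16\rceil$.
- The *uniform game* has $L:=\lceil\log_2d\rceil$ and $D_j:=\lfloor d/(4L+4)\rfloor$.

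Both fit in $\mathbb R^d$ when $d$ exceeds an absolute constant.

### 2.1 Classifiers and Performance Metrics

**Classifiers.** Following [1], a *kernel machine* for the linear kernel and a sample $(x_i,y_i)_{i=1}^n$ is a function
$$f(x)=w\cdot x+b,\qquad w=\sum_iy_i\alpha_ix_i\ne0,\qquad\alpha_i\ge0,\qquad\sum_iy_i\alpha_i=0.\tag{2}$$
Its *homogeneous part* is $f-b$. The *SVM* minimises $\|w\|$ subject to $y_if(x_i)\ge1$ for all $i$. It has the form (2), with $y_if(x_i)=1$ whenever $\alpha_i>0$ [6]. The *centroid* has $\alpha_i$ inversely proportional to the number of examples with label $y_i$.

**Performance metrics.** Let $P_\pm$ be the class conditional distributions, and let $x_\pm\sim P_\pm$ be independent. Then
$$AROC(f):=\Pr[f(x_+)>f(x_-)]+\tfrac12\Pr[f(x_+)=f(x_-)],$$
$$ACC(f):=\tfrac12\Pr[f(x_+)>0]+\tfrac12\Pr[f(x_-)<0].$$
A machine (2) exists only if both labels occur in the sample. We write $\mathbb E_n$ for expectation over an i.i.d. $n$-sample conditioned on this event, and over any randomness of the algorithm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

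### 2.2 The Earlier Bound

Suppose that modes determine labels and that, for some constant $b_0$,
$$yy'\,x\cdot x'<yy'b_0\quad\text{for all instances of different modes.}\tag{3}$$
Let $P_{\max}$ be the largest probability of a mode and $\pi_y$ the probability of label $y$. For the linear kernel, Theorem 1 of [1] says that every machine (2) satisfies
$$AROC(f)\le\frac{nP_{\max}}{\min_y\pi_y},\qquad ACC(f-b)\le\frac{nP_{\max}}{2\min_y\pi_y}.\tag{4}$$
By (1), our games satisfy (3) with $b_0=0$.

No choice of data makes the right-hand sides of (4) smaller than order $n/d$. Indeed, suppose each label had $d+2$ modes, and pick instances $x_k^+,x_k^-$, $k=1,\dots,d+2$, all of different modes. By (3), the vectors $x_k^+-x_k^-$ would have pairwise negative dot products. But $\mathbb R^d$ contains at most $d+1$ such vectors [11]. So some label has at most $d+1$ modes, and $P_{\max}/\min_y\pi_y\ge1/(d+1)$.

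## 3 Sharp IID Anti-learning Theorems

Throughout, upper bounds assume that $d$ exceeds an absolute constant. Lower bounds hold for every $d\ge1$.

**Theorem 1.**

*(a) Let $2\le n\le d$. On the game tuned to $n$, the SVM satisfies*
$$\mathbb E_nAROC(f)\le\frac C{n^2d}+Ce^{-cd/n},\qquad \mathbb E_nACC(f-b)\le\frac C{nd}+Ce^{-cd/n}.$$
*With its own bias, it satisfies $\mathbb E_nACC(f)\le C/n+Ce^{-cd/n}$.*

*(b) Let $n\ge2$. For every distribution on $\mathbb R^d\times\{\pm1\}$ with $\pi_\pm>0$ and every algorithm producing machines (2),*
$$\mathbb E_nAROC(f)\ge\frac2{n^2d},\qquad\mathbb E_nACC(f+B)\ge\frac1{4nd},$$
*where the shift $B$ may depend on the sample and on the distribution.*

For $n\le cd/\ln d$ the exponential terms are absorbed, so the two displays match up to constants. The next theorem uses one distribution for all sample sizes.

**Theorem 2.**

*(a) On the uniform game, for every $2\le n\le cd/\ln^3d$, the SVM satisfies*
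$$\mathbb E_nAROC(f)\le\frac{C\ln d}{n^2d},\qquad\mathbb E_nACC(f-b)\le\frac{C\ln d}{nd}.$$

*(b) Fix a distribution and an algorithm as in Theorem 1(b). If $\mathbb E_nAROC(f)\le K/(n^2d)$ for $n=2,4,\dots,2^\ell$, then $K\ge3\ell/4$. If $\mathbb E_nACC(f+B)\le K/(nd)$ for these $n$, then $K\ge\ell/16$. Hence the factor $\ln d$ in (a) is necessary.*

*Remark 1.* Unlike (4), these upper bounds cannot hold for all machines (2) at once. The machine that uses only the first example of each label has expected AROC at least $1/(2d)$, by Theorem 1(b) with $n=2$. The lower bounds apply to any kernel with a $d$-dimensional Euclidean feature space.

### 3.1 Proof of the Lower Bounds

**Lemma 1.** *If $w,w'$ are i.i.d. nonzero random vectors in $\mathbb R^d$, then $\Pr[w\cdot w'>0]\ge1/(2d)$.*

*Proof.* Take $N$ independent copies and join two of them if their dot product is positive. At most $2d$ nonzero vectors in $\mathbb R^d$ have pairwise nonpositive dot products [11], so the graph has independence number at most $2d$. By Turán's theorem [12] it has at least $N^2/(4d)-N/2$ edges. Take expectations, divide by $\binom N2$, and let $N\to\infty$. □

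*Proof of Theorems 1(b) and 2(b).* Train $f$ and $f'$ independently on samples of sizes $n$ and $n'$. We use the second sample as a test set for $f$.

Let $A>0$ be the sum of the coefficients $\alpha'_i$ over either label. Then
$$w'=\frac1A\sum_{y_i'=1}\ \sum_{y_k'=-1}\alpha_i'\alpha_k'\,(x_i'-x_k').$$
If $w\cdot w'>0$, then $f(x'_i)>f(x'_k)$ for one of these at most $n'^2/4$ pairs. For that pair, $f(x_i')+B>0$ or $f(x_k')+B<0$, so $f+B$ classifies one of the $n'$ examples correctly.

Given their labels, the examples $x'_i$ are independent with laws $P_\pm$, and they are independent of $(f,B)$. Union bounds therefore give
$$\Pr[w\cdot w'>0]\le\min\Big\{\frac{n'^2}4\,\mathbb E_nAROC(f),\ \ 2n'\,\mathbb E_nACC(f+B)\Big\}.\tag{5}$$
Theorem 1(b) follows from Lemma 1 and (5) with $n'=n$.

For Theorem 2(b), draw the two sample sizes independently and uniformly from $2,4,\dots,2^\ell$. The vectors $w,w'$ are again i.i.d. For each pair of sizes, apply (5) with the smaller sample as the test set. The two hypotheses give, respectively,
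$$\frac1{2d}\le\frac2{\ell^2}\sum_{i\le j}\frac{4^{i-j}K}{4d}\le\frac{2K}{3\ell d},\qquad
\frac1{2d}\le\frac2{\ell^2}\sum_{i\le j}\frac{2\cdot2^{i-j}K}{d}\le\frac{8K}{\ell d},$$
where $1\le i\le j\le\ell$. These are the claimed bounds on $K$. □

### 3.2 The Effect of Noise Within One Block

For the upper bounds, we first show that a fresh instance of a seen mode falls slightly short of the margin. The grading will then amplify this shortfall into a large error.

Fix modes $m_1,\dots,m_s$, with repetitions allowed. Let $n_m$ be the multiplicity of $m$, and define the *load*
$$R:=\big(\max_mn_m\big)^2\sum_m\frac1{n_m}\ \ge s,$$
where $m$ ranges over the modes that occur.

**Lemma 2.** *Let $g,g_1,\dots,g_s$ be independent and uniform in $\{\pm q^{-1/2}\}^q$, and let $0<\delta\le1$. Let $\omega$ be the shortest vector with $\omega\cdot(e_{m_i},\delta g_i)\ge1$ for all $i$. For each mode $m$ that occurs,*
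$$\Pr\Big[\omega\cdot(e_m,\delta g)>1-\frac{\delta^2}{40s}\Big]\le Ce^{-cq/R}.$$

*Proof.* We use two standard facts [13]. First, the singular values of a $q\times s$ matrix of independent random signs lie within $C(\sqrt s+t)$ of $\sqrt q$ with probability at least $1-2e^{-t^2}$ (Theorem 4.6.1 there). Second, for fixed $\|v\|\le\sigma$ the variable $v\cdot g$ is subgaussian with variance proxy $\sigma^2/q$, so that
$$\Pr[v\cdot g>t]\le e^{-qt^2/(2\sigma^2)},\qquad\mathbb E\,e^{q(v\cdot g)^2/(4\sigma^2)}\le\sqrt2.\tag{6}$$

Since $R\ge s$, we may assume that $q/s$ exceeds a large constant. Let $G$ be the event that all eigenvalues of the Gram matrix $\Gamma=(g_i\cdot g_k)$ lie in $[1/2,2]$. By the first fact, $\Pr[G]\ge1-2e^{-cq}$.

Write $\omega=((1-\delta^2\kappa_k)_k,\ \delta\zeta)$, with $k$ ranging over the modes that occur. Then $(\kappa,\zeta)$ minimises
$$\Phi(\kappa,\zeta):=\sum_k\Big(\frac{\delta^2\kappa_k^2}2-\kappa_k\Big)+\frac{\|\zeta\|^2}2\quad\text{subject to}\quad\zeta\cdot g_i\ge\kappa_{m_i}\ \text{ for all }i,$$
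and
$$\omega\cdot(e_m,\delta g)=1-\delta^2(\kappa_m-\zeta\cdot g).\tag{7}$$
Let $(\kappa',\zeta')$ solve the same problem with mode $m$ and its examples deleted. Denote the two minima by $\Phi_*$ and $\Phi'_*$. If no example remains, then $\zeta'=0$ and $\Phi'_*=0$.

*The norms of $\zeta$ and $\zeta'$.* The point $(0,0)$ is feasible, so $\Phi_*\le0$. Hence on $G$,
$$\frac{\|\zeta\|^2}2\le\sum_k\kappa_k\le\zeta\cdot\sum_i\frac{g_i}{n_{m_i}}\le\|\zeta\|\Big(2\sum_k\frac1{n_k}\Big)^{1/2}.$$
Thus $\|\zeta\|^2\le\sigma^2:=8\sum_k1/n_k$ on $G$. The same argument gives $\|\zeta'\|\le\sigma$ on $G$. Put $\nu:=1/(10n_m)$, so that $\nu^2/\sigma^2\ge1/(800R)$.

*Two likely inequalities.* We claim that, outside an event of probability $Ce^{-cq/R}$, the event $G$ holds and
$$\zeta\cdot g\le\frac\nu4,\qquad\frac1{n_m}\sum_{i:\,m_i=m}(\zeta'\cdot g_i)^2\le\nu^2.\tag{8}$$
Given any $\zeta$ of norm at most $\sigma$, the first inequality fails with probability at most $e^{-q\nu^2/(32\sigma^2)}$ by (6). The vector $\zeta'$ is independent of the $g_i$ with $m_i=m$. Given any $\zeta'$ of norm at most $\sigma$, Jensen's inequality extends the moment bound in (6) to the average in (8). By Markov's inequality, the second inequality then fails with probability at most $\sqrt2e^{-q\nu^2/(4\sigma^2)}$. This proves the claim.

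*A lower bound on $\kappa_m$.* Assume $G$ and (8). Set $r_i:=\nu-\zeta'\cdot g_i$ if $m_i=m$, and $r_i:=0$ otherwise. The shortest vector $\chi$ with $\chi\cdot g_i=r_i$ for all $i$ satisfies
$$\|\chi\|^2=r^T\Gamma^{-1}r\le2\|r\|^2\le8n_m\nu^2 .$$
By minimality, $\zeta'$ lies in the span of the $g_i$ with $m_i\ne m$, so $\chi\perp\zeta'$. The vector $\zeta'+\chi$, together with $\kappa'$ extended by the value $\nu$ at $m$, is feasible for the full problem. Therefore
$$\Phi_*\le\Phi'_*-\nu+\frac{\delta^2\nu^2}2+4n_m\nu^2\le\Phi'_*-\frac\nu2 .$$
Conversely, deleting the coordinate $\kappa_m$ from the full solution leaves a feasible point of the reduced problem, so $\Phi_*\ge\Phi'_*-\kappa_m$. Hence $\kappa_m\ge\nu/2$. By (8), $\kappa_m-\zeta\cdot g\ge\nu/4\ge1/(40s)$, and (7) finishes the proof. □

We apply Lemma 2 to the training examples in each block, so we need to bound the loads. For the tuned game, the remaining arguments use only
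$$2\le n\le d,\qquad 2^{L-1}\le n\le2^L.\tag{9}$$

**Lemma 3.** *Let $\Lambda:=40\ln d$. With probability at least $1-d^{-3}$ over an i.i.d. $n$-sample, the load $R$ of every nonempty block $(y,j)$ satisfies*
$$\frac{q_j}R\ge\min\Big\{\frac d{32n},\,d^{1/12}\Big\}\ \text{ in the tuned game},\qquad
\frac{q_j}R\ge\min\Big\{\frac d{32\Lambda^2n},\,d^{1/12}\Big\}\ \text{ in the uniform game.}$$

*Proof.* The count $n_m$ of a mode of level $j$ is binomial with mean $\theta:=np_j/(2D_j)$. By Chernoff's bounds, each of the following fails with probability at most $e^{-\Lambda/8}=d^{-5}$:

- $n_m\le2\max(\theta,\Lambda)$;
- $n_m\ge\theta/2$, provided $\theta\ge\Lambda$;
- the block contains at most $np_j+2\Lambda$ examples.

So with probability at least $1-d^{-3}$ they hold for all modes and blocks. In that case
$$R\le8\theta D_j=4np_j\quad\text{if }\theta\ge\Lambda,\qquad R\le4\Lambda^2(np_j+2\Lambda)\quad\text{if }\theta<\Lambda.$$
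Since $q_j\ge dp_j/8+d^{3/4}$, this settles the uniform game, and also the tuned game when $\theta\ge\Lambda$.

In the tuned game, (9) gives $np_jD_j\le2^jD_j\le3d$. If $\theta<\Lambda$, then $(np_j)^2<2\Lambda np_jD_j\le6\Lambda d$. Hence $R\le d^{2/3}$ for large $d$, and $q_j/R\ge d^{1/12}$. □

### 3.3 Proof of the Upper Bounds

*Proof of Theorems 1(a) and 2(a).* Let $j_i$ be the level of $x_i$. Let $J$ be the least level such that each label has a training example of level at most $J$. Call levels up to $J$ *low* and the others *high*. Put
$$\beta_i:=\alpha_i\mu_{j_i},\qquad W:=\sum_i\beta_i>0,\qquad Q:=\mu_JW.$$
Then $w=\sum_i\beta_iu_i$ and $\|w\|\le W$. The signed score of an instance of level $j$ is
$$h(x):=y\,w\cdot x=\mu_j\,w\cdot u .$$

**Step 1: low levels and unseen modes.** Every low instance has $|h(x)|\le Q$. The SVM constraints read $h(x_i)\ge1-y_ib$. Applying them to a low example of each label gives
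$$1+|b|\le Q.\tag{10}$$
If the mode of $x$ is unseen in training, then (1) gives $w\cdot u\le-W/(2d)$. So $h(x)<0$. If $x$ is also high, then $h(x)\le-d^4Q/2\le-2Q$.

**Step 2: seen modes at high levels.** Fix a high block $(y,j)$ whose set $I$ of training indices is nonempty. For an instance of this block write $z:=(e_m,g/d)$. By (1),
$$w\cdot u=\Big(\sum_{i\in I}\beta_iz_i\Big)\cdot z-\frac Wd .$$
Put $T:=W/d+(1-yb)/\mu_j$. By (10), $T\ge W/d-W/d^5\ge W/(2d)$. With $\omega:=T^{-1}\sum_{i\in I}\beta_iz_i$, every instance of the block satisfies
$$h(x)=1-yb-\mu_jT\,(1-\omega\cdot z).\tag{11}$$

The optimality conditions of the SVM now say that $\omega\cdot z_i\ge1$ for $i\in I$, with equality when $\beta_i>0$. Also, $\omega$ is a nonnegative combination of the $z_i$. These are the Karush–Kuhn–Tucker conditions for the problem in Lemma 2 with $\delta=1/d$. Thus $\omega$ is the vector of that lemma, and it depends only on the examples in this block.

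Condition on the modes of all training examples, which determine $J$ and the loads, and on the mode of a test instance $x$. Suppose that this mode is seen and belongs to the block. Since $|I|\le d$, Lemma 2 and (11) show that with probability at least $1-Ce^{-cq_j/R}$,
$$h(x)\le Q-d^5\mu_J\cdot\frac W{2d}\cdot\frac1{40d^3}=Q-\frac{dQ}{80}\le-2Q .$$

Define
$$\eta:=\sum_{y=\pm1}P_y[x\text{ is high and }h(x)>-2Q].$$
Both labels occur with probability at least $1/2$, so conditioning on this at most doubles a nonnegative expectation. Step 1, the last estimate and Lemma 3 therefore give
$$\mathbb E_n\eta\le\begin{cases}Cd^{-3}+Ce^{-cd/n}&\text{in the tuned game},\\ Cd^{-3}&\text{in the uniform game with }n\le cd/\ln^3d.\end{cases}\tag{12}$$

**Step 3: the remaining successes.** Let
$$U:=\sum_{y=\pm1}P_y[x\text{ is low and its mode is seen}]\le\sum_{i:\,j_i\le J}\frac{p_{j_i}}{D_{j_i}}.$$
We have $f(x_+)-f(x_-)=h(x_+)+h(x_-)$. Set aside the instances counted by $\eta$. If either member of a pair is high, this sum is at most $-2Q+Q<0$. If both members are low, the sum is negative unless one of their modes is seen. Moreover, (10) shows that $h(x)\le-2Q$ implies $yf(x)=h(x)+yb<0$. Consequently, even if ties are counted as successes,
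$$AROC(f)\le F_JU+\eta,\qquad ACC(f-b)\le\frac{U+\eta}2,\qquad ACC(f)\le F_J+\frac\eta2.\tag{13}$$
With a single level we would have $F_J=1$ and $\eta=0$, which is the counting argument of [1].

**Step 4: expectations.** Put $t_l:=nF_l$. These numbers form a geometric progression of ratio 2 with $t_0\le1$. Hence $\sum_lt_l^ke^{-t_l/8}\le C$ for $k=1,\dots,4$.

Define $J'$ like $J$ but without the first example, with $J'=\infty$ if a label is then missing. We have $J\le J'$. In the unconditioned sample, $J'$ is independent of the first example, and for $l\ge1$,
$$\Pr[J'\ge l]\le2(1-F_l/4)^{n-1}\le2e^{-t_l/8}.$$
The last bound also holds for $l=0$, where it exceeds 1. It follows that $\mathbb E_nF_J\le2\sum_lF_l\Pr[J'\ge l]\le C/n$.

In both games $D_j$ is nonincreasing and $p_j\le F_j$. By symmetry of the examples, for $r=0,1$,
$$\mathbb E_n[F_J^rU]\le2n\sum_l\sum_{j\le l}\frac{p_j^2}{D_j}F_l^r\Pr[J'\ge l]\le\frac6{n^{1+r}}\sum_l\frac{t_l^{2+r}e^{-t_l/8}}{D_l}.$$
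In the tuned game, (9) gives $1/D_l\le32t_l/d$. In the uniform game, $1/D_l\le C\ln d/d$. Thus
$$\mathbb E_n[F_J^rU]\le\frac C{n^{1+r}d}\ \text{ (tuned)},\qquad\mathbb E_n[F_J^rU]\le\frac{C\ln d}{n^{1+r}d}\ \text{ (uniform)}.\tag{14}$$
Substituting these estimates and (12) into (13), and using $d^{-3}\le1/(n^2d)$, proves both statements. □

### 3.4 Reversers and Other Kernels

The *reverser* of [1, Algorithm 1] computes the leave-one-out scores of a machine and changes the sign of the machine if their AROC is below $1/2$.

**Corollary 1.** *Let $4\le n\le cd/\ln d$ and $t>0$. Draw an $n$-sample from the game tuned to $n$, conditioned on each label occurring at least twice. With probability at least $1-C/d-C/t$, the reverser applied to the homogeneous part of the SVM returns $\tilde f$ with*
$$AROC(\tilde f)\ge1-\frac t{n^2d},\qquad ACC(\tilde f)\ge1-\frac t{nd}.$$

*Proof.* The conditioning event has probability at least $3/8$. The sample size $n-1$ also satisfies (9). By (12)–(14), each leave-one-out score therefore has strictly the wrong sign except with probability $C/(nd)$. So with probability at least $1-C/d$, all $n$ scores have the wrong sign, their AROC is 0, and $\tilde f=-(f-b)$. Now apply Markov's inequality to the first two right-hand sides in (13). □

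For comparison, on balanced data with the linear kernel, Corollary 1 of [1] guarantees errors of order $n/d$ at best, and its confidence tends to zero once $n/\sqrt d\to\infty$.

The next corollary uses the familiar fact that a wide Gaussian kernel acts like a linear one [14].

**Corollary 2.** *Consider the hard margin SVM with kernel $(1+x\cdot x')^p$, $p$ a positive integer, or with kernel $e^{-\|x-x'\|^2}$. If all instances are multiplied by a sufficiently small $\varepsilon>0$, the displayed bounds of Theorems 1(a) and 2(a) hold for $AROC(f)$ and, with a suitable $B$, for $ACC(f+B)$.*

*Proof.* Since $\sum_iy_i\alpha_i=0$, the SVM is unchanged if the respective kernels on the scaled data are replaced by
$$k_\varepsilon(x,x')=\frac{(1+\varepsilon^2x\cdot x')^p-1}{p\varepsilon^2},\qquad k_\varepsilon(x,x')=\frac{e^{-\varepsilon^2\|x-x'\|^2}-1}{2\varepsilon^2}+\frac{\|x\|^2+\|x'\|^2}2 .$$
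Both tend to $x\cdot x'$ on the finite support of the game.

For $\alpha\ge0$, separability gives $\|\sum_iy_i\alpha_ix_i\|\ge\sum_i\alpha_i/(2\|w_*\|)$. Hence the maximisers of the dual objective $\sum_i\alpha_i-\frac12\sum_{i,k}y_iy_k\alpha_i\alpha_kk_\varepsilon(x_i,x_k)$ stay bounded as $\varepsilon\to0$. Each limit point solves the linear dual problem, so $\sum_iy_i\alpha_ik_\varepsilon(x_i,x)\to w\cdot x$.

There are finitely many samples and test pairs. For small $\varepsilon$, all the strict inequalities $h(x)<0$ and $h(x_+)+h(x_-)<0$ therefore persist, and so do the first two bounds in (13). □

## 4 Anti-learning of the Centroid

Machines with comparable coefficients are dominated by their longest examples, so for them we reverse the grading.

**Theorem 3.**

*(a) Let $2\le n\le d$ and $K\ge1$. In the game tuned to $n$, replace the magnitudes by $\mu_j:=(4Knd)^{-j}$. Every algorithm producing machines (2) with $\max_i\alpha_i\le K\min_i\alpha_i$ satisfies*
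$$\mathbb E_nAROC(f)\le\frac C{nd},\qquad\mathbb E_nACC(f-b)\le\frac C{nd}.$$
*This includes the centroid, with $K=n$.*

*(b) On every distribution with $\pi_\pm>0$ for which the two sample means differ almost surely, the centroid has $\mathbb E_nAROC(f)\ge1/(2nd)$.*

*Proof.* (a) Use the notation of Section 3.3. We have $W\ge\mu_J\min_i\alpha_i$. The sum of the $\beta_i$ in a high block is therefore at most $nK\mu_{J+1}\min_i\alpha_i\le W/(4d)$. By (1), every high instance has $w\cdot u\le2W/(4d)-W/d<0$. Instances of unseen modes also have $h<0$. Hence $AROC(f)\le U$ and $ACC(f-b)\le U/2$. The bound (14) does not depend on the magnitudes, and it completes the proof.

(b) Take an independent second sample with $n_+$ positive and $n_-$ negative examples. Divide $[0,1]$ into $n_+$ equal intervals, and also into $n_-$ equal intervals. At most $n-1$ pairs of intervals overlap in positive length. These lengths express the difference of the sample means as a positive combination of at most $n-1$ vectors $x_i'-x_k'$, with indices determined by the labels alone. As in (5), $\Pr[w\cdot w'>0]\le(n-1)\,\mathbb E_nAROC(f)$. Apply Lemma 1. □

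Together with Theorem 1(b), this shows that the optimal rate for the centroid is $1/(nd)$ in both metrics. Its AROC can thus never reach the rate $1/(n^2d)$ of the SVM.

## 5 Discussion

In the graded game, the SVM gives large weights $\beta_i$ to its few shortest examples. Through the 0-sum constraint, these push all longer instances to the wrong side. The SVM then corrects each long training example just enough to meet the margin. Part of that correction is fitted to noise, so it does not carry over to a fresh instance of the same mode. In expectation, the low levels have mass $O(1/n)$ and their seen modes have mass $O(1/(nd))$. A correctly ordered pair essentially needs one instance of each kind, which accounts for the rate $1/(n^2d)$.

**Regularization.** In the games of Section 2, the hard margin solution satisfies $\sum_i\alpha_i=\|w\|^2\le\|2w_*\|^2\le d$. It therefore also solves the soft margin problem with any box constraint of at least $d$. Rescaling the data accommodates any fixed positive box constraint.

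**The large sample limit.** On separable data the expected error of the SVM is $O(d/n)$ [6]. With balanced labels, it must therefore stop anti-learning once $n$ exceeds a constant multiple of $d$. Theorem 1 is sharp on a range within a factor $\ln d$ of this limit. We do not know whether its exponential term is necessary for $d/\ln d\ll n\ll d$, or whether the bound $C/n$ for the unshifted SVM is optimal.

**Natural data.** Our distributions are extremal examples, with magnitudes ranging over a factor as large as $d^{O(\log d)}$. We do not propose them as models of biological measurements. The lower bounds need no such structure and apply to every data source.

## 6 Conclusions

For $n\le cd/\ln d$, the smallest expected AROC of a kernel machine in $\mathbb R^d$ has order $1/(n^2d)$, and the smallest expected accuracy has order $1/(nd)$. These values lie below the best bounds available from [1] by factors of $n^3$ and $n^2$. The hard margin SVM attains them, the second through its homogeneous part, on separable data that it fits perfectly. Reversing its scores gives a predictor with errors of the same orders.
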